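# Private communication over quantum-limited bosonic channels with a blocklength independent of the error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known finite-blocklength protocols for the pure-loss channel pay for a smaller error with more channel uses. This paper shows that they need not, provided that the input energy is unconstrained and two-way public communication is free. For every transmissivity $0<\eta<1$, we prove that $n$ channel uses generate at least $-n\log(1-\eta)-\kappa(\eta)$ ebits, and hence secret bits, with arbitrarily small error. The constant $\kappa(\eta)$ depends on neither $n$ nor the error. The protocols use no preshared entanglement and no postselection, but their energy grows as the error decreases. The same result holds for the quantum-limited amplifier of gain $1/\eta$. Together with a converse bound, this determines the unconstrained two-way assisted non-asymptotic private and quantum capacities of both channels up to a constant number of bits, uniformly over all errors in $(0,1)$. With any thermal or additive noise, by contrast, the error can decrease at most exponentially with $n$.

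## 1 Introduction

A protocol for secret-key agreement is judged by the length of its key, the number $n$ of channel uses, and its error $\varepsilon$. One expects these to compete: if the key length is fixed and $\varepsilon\to0$, then $n$ should diverge.

For the pure-loss channel of transmissivity $\eta$, the two-way assisted private and quantum capacities without an energy constraint equal $C_\eta\equiv-\log(1-\eta)$ [PGBL09, PLOB17]. Wilde, Tomamichel, and Berta [WTB17] showed that $n$ uses generate at most

$$nC_\eta+\log6+2\log\frac{1+\varepsilon}{1-\varepsilon} \tag{1.1}$$

secret bits. They proved the same for the quantum-limited amplifier of gain $1/\eta$. Their bound has no term of order $\sqrt n$, and it imposes no penalty at all as $\varepsilon\to0$.

The first of these features is known to be genuine for pure loss. Mele, Barbarino, Giovannetti, and Fanizza [MBGF25, Theorem 5] showed that, in their error convention,

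$$nC_\eta-\log\frac{2^6\cdot3\,(4-\sqrt\varepsilon)^2}{(2-\sqrt\varepsilon)\,\varepsilon^3} \tag{1.2}$$

bits are achievable. This is the best lower bound that we know of. Their bound for the amplifier has a further loss of order $\sqrt n$. The gap between (1.1) and (1.2) diverges as $\varepsilon\to0$, which leaves the second feature unexplained. Is a penalty missing from (1.1), or can a fixed number of channel uses deliver a key of any desired quality?

Neighboring results do not decide this. The energy-constrained capacities were recently determined [Pir26, FMGL26], but they concern the limit $n\to\infty$. Gottesman–Kitaev–Preskill (GKP) codes [GKP01] perform very well against loss [ZHL+24, HMBM25], but the error estimates for them stay positive at infinite energy when the number of modes is fixed. Perfect transmission through a beamsplitter is possible if the environment is itself prepared in a GKP state [WJ24], whereas here it is in the vacuum. Exact distillation has been studied for operations more powerful than local operations and classical communication (LOCC) [WD16, RFWG19], and in connection with state merging [YM18] and zero-error feedback [Dua09].

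**Summary of results.** We show that no penalty is missing. For both channels and every $0<\eta<1$, without an energy constraint, the optimal number of secret bits or ebits is

$$nC_\eta+\log\frac1{1-\varepsilon}-O_\eta(1), \tag{1.3}$$

uniformly in $n\ge1$ and $\varepsilon\in(0,1)$ (Theorem 10). Thus, at every rate below capacity, the infimum of the error is zero at a finite blocklength. Only the input energy has to grow as $\varepsilon\to0$. Any thermal or additive noise destroys this property (Proposition 2). Our constant is not explicit, and our protocols are not computationally efficient.

The proof first converts each channel use into a finite-dimensional state by means of a GKP input. The error of this conversion vanishes with growing energy while the dimensions stay fixed. The resulting states are in general mixed, and we distill them with no further error. A bounded number of them produce a few perfect ebits, by an algebraic argument that works even when $\eta\le1/2$. Those ebits then suffice to distill all the remaining states exactly, with a bounded total loss.

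Section 2 fixes notation, and Section 3 gives the converse bounds. Section 4 contains the reduction to finite dimension. Section 5 treats exact distillation, with two proofs deferred to the appendices. Section 6 proves the main theorem, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Bosonic channels

Logarithms are base two, and $\|\cdot\|$ is the operator norm. Let $\mathcal L_{\eta,N_B}$ and $\mathcal A_{G,N_B}$ be the loss and amplifier channels whose environment is in the thermal state $\theta(N_B)$ of mean photon number $N_B$. We always take $0<\eta<1$ and $G=1/\eta$. The quantum-limited channels $\mathcal L_\eta$ and $\mathcal A_G$ have $N_B=0$. Composing them multiplies transmissivities or gains, respectively. Let $\mathcal W_\xi$ be the additive Gaussian noise channel of variance $\xi$.

The loss and amplifier channels are entanglement breaking when $N_B=N_*\equiv\eta/(1-\eta)$, and so is $\mathcal W_1$ [Hol08].

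### 2.2 Non-asymptotic achievable regions

We use the definitions of [WTB17], with no energy constraint. A triple $(n,P,\varepsilon)$ is achievable if $n$ channel uses, interleaved with local operations and public communication, produce a key of size $K\ge2^{nP}$ with error at most $\varepsilon$. The error is one minus the squared fidelity with a uniform, perfectly correlated key independent of the eavesdropper. We write $\hat P^{\leftrightarrow}(n,\varepsilon)$ for the supremum of $P$ and $\hat\varepsilon^{\leftrightarrow}(n,P)$ for the infimum of $\varepsilon$.

Let $\hat Q^{\mathrm{cppp}}(n,\varepsilon)$ be the corresponding rate for entanglement transmission when LOCC is allowed only before and after the $n$ uses. Then $\hat Q^{\mathrm{cppp}}\le\hat P^{\leftrightarrow}$. By teleportation, transmitting entanglement is equivalent here to generating a maximally entangled state $\Phi_K$ of Schmidt rank $K$ with the same fidelity.

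We need the privacy test [HHHO09], [WTB17, Lemmas 9 and 10]. Every key-agreement protocol can be purified to an LOCC-assisted protocol whose output passes a certain test with probability at least $1-\varepsilon$. Separable states pass that test with probability at most $1/K$.

### 2.3 Supports and exact distillation

Let $\psi\in A\otimes B\otimes E$ be a nonzero vector in finite dimension, where Alice holds $A$ and Bob holds $B$. Let $S$ be the support of $\psi_{AB}$ and $\Pi$ the projection onto it. We say that $S$, or $\psi$, *yields $\Phi_K$ exactly* if a finite LOCC protocol maps every state supported on $S$ to $\Phi_K$ with probability one.

Write the inclusion $S\to A\otimes B$ as $\sum_yT_y\otimes|y\rangle$, so that $\sum_yT_y^\dagger T_y=I_S$. With $B'$ a copy of $B$, define

$$\nu\equiv\|\operatorname{Tr}_B\Pi\|=\Big\|\sum_yT_yT_y^\dagger\Big\|,\qquad
\mu\equiv\|\Pi_{AB}\Pi_{AB'}\|=\Big\|\sum_{y,y'}T_y^\dagger T_{y'}\otimes|y'\rangle\langle y|\Big\|. \tag{2.1}$$

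Both are multiplicative under tensor products. The quantity $-\log\nu$ is a coherent information of order zero (compare [BD10]). The quantity $\mu\le1$ measures extendibility (compare [WWW19]): we have $\mu<1$ if and only if $S_{AB}\otimes B'$ and $S_{AB'}\otimes B$ intersect trivially.

Contracting $\psi$ with functionals $f\in B^*$ and $h\in E^*$ gives a vector $f\cdot h\in A$. We say that $\psi$ has *no zero divisors* if $f\cdot h\ne0$ whenever $f$ and $h$ are nonzero.

## 3 Converse bounds

Both bounds below replace the environment by one that breaks entanglement. They are simple instances of the methods of [CM17, TW16], and we include them for comparison with the achievability result.

**Proposition 1.** *For $\mathcal L_\eta$ and $\mathcal A_{1/\eta}$, we have $n\hat P^{\leftrightarrow}(n,\varepsilon)\le nC_\eta+\log\frac1{1-\varepsilon}$.*

**Proof.** The output of a purified protocol is a channel applied to the state of the $n$ environment inputs. If that state is $\theta(N_*)^{\otimes n}$, the output is separable. Since $|0\rangle\langle0|\le(N_*+1)\theta(N_*)$ and $N_*+1=1/(1-\eta)$, the privacy test gives $1-\varepsilon\le(1-\eta)^{-n}/K$. ∎

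**Proposition 2.** *For each of $\mathcal L_{\eta,N_B}$, $\mathcal A_{G,N_B}$, and $\mathcal W_\xi$ with $N_B>0$ or $\xi>0$, there is $D<\infty$ such that every $n$-use protocol with $K\ge2$ has $\varepsilon\ge2^{-2nD-2}$.*

**Proof.** Let $D$ be the relative entropy $D(\theta(N_*)\|\theta(N_B))$. For $\mathcal W_\xi$, use the relative entropy of the classical noise distributions of $\mathcal W_1$ and $\mathcal W_\xi$. The privacy test fails with probability at least $1/2$ for the first environment and at most $\varepsilon$ for the second. Data processing gives $nD\ge\frac12\log(1/\varepsilon)-1$. ∎

## 4 Reduction to finite-dimensional states

### 4.1 A compact family of states

Fix integers $a>b\ge1$ and put $c=a-b$. Let $A,B,E$ have dimensions $a,b,c$. Given phases with $\alpha\beta\gamma=1$, extend their standard bases to all integer labels by

$$|r+a\rangle_A=\alpha|r\rangle_A,\qquad|i+b\rangle_B=\beta|i\rangle_B,\qquad|j+c\rangle_E=\gamma|j\rangle_E.$$

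Set $\varphi(u)=\exp(-\pi u^2/abc)$. Let $\mathcal F_{a,b}$ be the compact family of vectors

$$\psi=\sum_{(i,j)\in\mathbb Z^2/\mathbb Z(b,c)}\varphi(ci-bj+\tau)\,|i+j\rangle_A|i\rangle_B|j\rangle_E, \tag{4.1}$$

over all such phases and $|\tau|\le a$. Put $Z=\|\varphi\|_2^2=\sqrt{abc/2}$ and $\vartheta(x)=\sum_{l\in\mathbb Z}e^{-\pi xl^2/2}$.

**Lemma 3.** *Every $\psi\in\mathcal F_{a,b}$ has no zero divisors. Its marginal $\psi_X$ on the system $X$ of dimension $q\in\{a,b,c\}$ satisfies*

$$\big\|(q/Z)\,\psi_X-I\big\|\le\vartheta(abc/q^2)^2-1. \tag{4.2}$$

*Consequently, whenever the denominator is positive,*

$$\nu\le\frac ca\cdot\frac{\vartheta(bc/a)^2}{2-\vartheta(ab/c)^2}. \tag{4.3}$$

**Proof.** Put $f_i=f(|i\rangle)$ and $h_j=h(|j\rangle)$. The coordinates of $f\cdot h$ are

$$w_r=\sum_{i+j=r}f_ih_j\,\varphi(ci-bj+\tau),\qquad0\le r<a.$$

The same formula defines $w_r$ for every integer $r$, and $w_{r+a}=\beta\gamma w_r$. Now use the identity

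$$\varphi(cs-bt)=e^{-\pi s^2/b}\,e^{-\pi t^2/c}\,e^{\pi(s+t)^2/a}$$

with $s=i+\tau/a$ and $t=j-\tau/a$. It shows that

$$\sum_rw_re^{-\pi r^2/a}z^r=\Big(\sum_if_ie^{-\pi(i+\tau/a)^2/b}z^i\Big)\Big(\sum_jh_je^{-\pi(j-\tau/a)^2/c}z^j\Big).$$

For nonzero $f$ and $h$, both factors are nonzero holomorphic functions on $\mathbb C\setminus\{0\}$. Hence $f\cdot h\ne0$.

Two terms of (4.1) contribute jointly to $\psi_X$ only if their labels on the other two systems agree modulo the dimensions. The arguments of $\varphi$ then differ by $\ell=l\,abc/q$ for some integer $l$. Thus $\psi_X$ is a sum over $l$ of a diagonal matrix times a unitary, and the unitary for $l=0$ is the identity. With $x=abc/q^2$, the diagonal entries are

$$\sum_u\varphi(u)\varphi(u+\ell)=e^{-\pi xl^2/2}\sum_u\varphi(u+\ell/2)^2,$$

where $u$ runs over a coset of $q\mathbb Z$. By Poisson summation, the last sum equals $(Z/q)\sum_{l'}e^{-\pi xl'^2/2}\lambda_{l'}$ with phases $\lambda_{l'}$ and $\lambda_0=1$. Separating the term $l=l'=0$ proves (4.2). Finally, $\Pi\le\psi_{AB}/\lambda_{\min}(\psi_E)$ gives (4.3). ∎

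### 4.2 Preparing the states with one channel use

**Proposition 4.** *Let $b/a\le\eta$ and $\delta>0$. One use of $\mathcal L_\eta$ or $\mathcal A_{1/\eta}$ with a finite-energy input, followed by an instrument at the receiver, produces a state within trace distance $\delta$ of*

$$\sum_wp_w\,|w\rangle\langle w|\otimes\psi^w_{AB}/\operatorname{Tr}\psi^w_{AB}.$$

*Here the sum is finite, $w$ is public, and $\psi^w\in\mathcal F_{a,b}$. The sender holds $A$ for the loss channel and $B$ for the amplifier.*

**Proof.** The receiver can add loss or gain, so assume that $\eta=b/a$. In the position representation, the beamsplitter maps an input wavefunction $\phi$ to a multiple of

$$\phi(\sqrt\eta\,y+\sqrt{1-\eta}\,z)\,e^{-(\sqrt{1-\eta}\,y-\sqrt\eta\,z)^2/2}.$$

Substitute $(\sqrt\eta\,y,\sqrt{1-\eta}\,z)=\sqrt{2\pi/a}\,(s,t)$ and rescale the argument of $\phi$. The output becomes $\phi(s+t)\varphi(cs-bt)$, where $s$ belongs to the receiver and $t$ to the environment.

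Let $\chi$ be a smooth function of unit $L^2$ norm supported in $[-\rho,\rho]$, with $\rho<1/2$. The sender prepares the finite-energy GKP state

$$\sum_{0\le r<aR}|r\bmod a\rangle_A\otimes\chi(\cdot-r).$$

Write $s=i+x$ and $t=j-x+v$, with integers $i,j$, $x\in[0,1)$, and $v\in[-\frac12,\frac12)$. The receiver will measure $x$, so the $x$-dependent shift of the environment has no effect on the legitimate parties. As a function of $x$ and $v$, the output is

$$\chi(v)\sum_{0\le i+j<aR}\varphi(ci-bj+ax-bv)\,|i+j\bmod a\rangle|i\rangle|j\rangle,$$

and its squared norm is $RZ$. We make three changes, each of squared norm $o(R)$ as $\rho\to0$ and $R\to\infty$.

First, drop the term $bv$. For fixed $i+j$, the argument $a(i+x)-b(i+j)$ sweeps out the real line. The squared error is therefore at most $R\sup_{|v|\le\rho}\|\varphi(\cdot-bv)-\varphi\|_2^2$. The factor $\chi(v)$ now decouples.

Second, replace the condition $0\le i+j<aR$ by $0\le i<bR$. By Gaussian decay the squared error is $O(1)$.

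Third, take the Fourier transforms of $\lfloor i/b\rfloor$ and $\lfloor j/c\rfloor$, with dual variables $\beta$ and $\gamma$ on the unit circle. The vector becomes

$$\Big(\sum_{0\le m<R}(\beta\gamma)^m\Big)\,\psi,$$

where $\psi$ is (4.1) with $\tau=ax$ and phases $(1,\bar\gamma,\gamma)$. The squared modulus of the prefactor is $R$ times the Fejér kernel, which concentrates at $\gamma=\bar\beta$. By uniform continuity, we may replace $\gamma$ by $\bar\beta$ in $\psi$.

The receiver measures $x$ and $\beta$, keeps $i\bmod b$, and announces the outcomes rounded to a fine grid. Uniform continuity again gives the claim.

The amplifier maps $\phi$ to a multiple of $\phi(\sqrt G\,y-\sqrt{G-1}\,z)\,e^{-(\sqrt G\,z-\sqrt{G-1}\,y)^2/2}$. Substituting $(\sqrt G\,y,\sqrt{G-1}\,z)=\sqrt{2\pi/b}\,(r,t)$ gives $\phi(s)\varphi(cs-bt)$, with $s=r-t$ and $r$ the receiver's variable. The sender now prepares $\sum_{0\le i<bR}|i\bmod b\rangle_B\otimes\chi(\cdot-i)$. With $s=i+v$ and $r=i+j+x$, the argument of $\varphi$ is $ci-bj-bx+av$. The same three steps apply, with the two cutoff conditions exchanged and with the receiver transforming $\lfloor(i+j)/a\rfloor$. They give (4.1) with $\tau=-bx$ and $\beta=1$. ∎

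**Remark 5.** For $(a,b,c)=(5,4,1)$ the states $\psi_{AB}$ are pure. By (4.2), their largest squared Schmidt coefficient after normalization is at most

$$\frac{\vartheta(5/4)^2}{4\,(2-\vartheta(20)^2)}<0.42.$$

Nielsen's theorem [Nie99] converts such a state deterministically into an ebit. Thus a *single* use of either channel with $\eta\ge4/5$ gives an ebit with arbitrarily small error.

## 5 Exact distillation

### 5.1 Removing a small error

As in state merging [HOW07], Bob begins with a random measurement. Let $M=(g_{ky}):B\to\mathbb C^K$ have independent standard complex Gaussian entries. Define

$$X_k=\sum_yg_{ky}T_y,\qquad X=\sum_k\langle k|\otimes X_k,\qquad W=X^\dagger X. \tag{5.1}$$

The operator $W$ acts on $\mathbb C^K\otimes S$, and $\mathbb EW=I$. We cannot afford to discard bad outcomes, and the next lemma shows how to avoid them.

**Lemma 6.** *If a set $\mathcal G$ of matrices $M$ has Gaussian measure at least $2/3$, then there is a finite measurement all of whose Kraus operators are multiples of elements of $\mathcal G$.*

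**Proof.** It suffices to show that $KI$ is in the convex hull of $\{M^\dagger M:M\in\mathcal G\}$. Otherwise there is a nonzero Hermitian $H$ such that $Y=\operatorname{Tr}(HM^\dagger M)$ satisfies $Y\le\mathbb EY$ on $\mathcal G$. The variable $Y$ is a nonzero linear combination of independent exponential variables, so it has a log-concave density. Grünbaum's inequality [LV07] states that such a variable exceeds its mean with probability at least $1/e$. This contradicts $1/e>1/3$. ∎

**Proposition 7.** *If $K\ge2$ is a power of two and $\mathbb E\|W-I\|\le1/9$, then $S$ yields $\Phi_{K/2}$ exactly.*

**Proof.** By Markov's inequality and Lemma 6, Bob has a measurement for which every outcome satisfies $\|W-I\|\le1/3$. He announces the outcome. An input $h\in S$ has then become $X|\Gamma\rangle|h\rangle$, where $|\Gamma\rangle=\sum_k|k\rangle|k\rangle$ and $X$ acts on $h$ and the first half of $\Gamma$.

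Let $\overline W=K^{-1}\operatorname{Tr}_{\mathbb C^K}W$. For each of the $K^2$ Hermitian Pauli operators $V$ on $\mathbb C^K$, put

$$W_V=I\otimes\overline W+W-VWV.$$

Since $\overline W\ge\frac23I$ and $\|W-VWV\|\le\frac23$, we have $W_V\ge0$. The Pauli twirl gives $K^{-2}\sum_VW_V=W$. Hence the operators $K^{-1}W_V^{1/2}W^{-1}X^\dagger$ form a measurement on the range of $X$. Alice performs it and announces $V$.

Bob measures $V^T$ and announces the result. If $V=I$, he uses any other Pauli operator instead. The state is now proportional to $W_V^{1/2}Q|\Gamma\rangle|h\rangle$, where $Q$ is a spectral projection of rank $K/2$. The two terms $W$ and $VWV$ agree on the range of $Q$, so

$$QW_VQ=Q\otimes\overline W.$$

By polar decomposition, a unitary of Alice turns the state into $Q|\Gamma\rangle\otimes\overline W^{1/2}|h\rangle$. The first factor is maximally entangled of rank $K/2$. ∎

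### 5.2 The first ebit

The hypothesis of Proposition 7 is an estimate in operator norm. The basic estimate of this kind, Lemma 12 below, involves $\mu$ as well as $\nu$, and tensor powers do not help when $\mu=1$. This matters because the loss channel is two-extendible for $\eta\le1/2$. Appendix A gives an interactive protocol that makes $\mu<1$ in every branch, and uses it to prove the following.

**Proposition 8.** *Suppose that $\psi$ has no zero divisors and $\nu(\psi)<1$. There are an integer $n_1$ and a neighborhood $\mathcal U$ of $\psi$ such that the tensor product of any $n_1$ known vectors in $\mathcal U$ yields $\Phi_2$ exactly.*

### 5.3 Reaching the full rate

A bounded number of perfect ebits removes the dependence on $\mu$ altogether. Fix $0<\nu_-\le\nu_+<1$ and $d\ge2$. Call a sequence $(S_i,\nu_i)_{i\le n}$ of supports and numbers *admissible* if

$$\nu(S_i)\le\nu_i\in[\nu_-,\nu_+],\qquad\dim S_i\le d^{\lceil i/2\rceil}.$$

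**Proposition 9.** *There is a power of two $m$, depending only on $\nu_\pm$ and $d$, with the following property. For every admissible sequence of any length, the support $\Phi_m\otimes S_1\otimes\cdots\otimes S_n$ satisfies $\mathbb E\|W-I\|\le1/9$ whenever*

$$K\le\frac m{400\,\nu_1\cdots\nu_n}.$$

The proof is in Appendix B.

## 6 Characterization for the quantum-limited channels

**Theorem 10.** *For every $\eta\in(0,1)$ there is $\kappa(\eta)<\infty$ such that the following holds for $\mathcal L_\eta$ and $\mathcal A_{1/\eta}$ without an energy constraint. For all $n\ge1$ and $\varepsilon\in(0,1)$,*

$$nC_\eta+\log\frac1{1-\varepsilon}-\kappa(\eta)\;\le\;n\hat Q^{\mathrm{cppp}}(n,\varepsilon)\;\le\;n\hat P^{\leftrightarrow}(n,\varepsilon)\;\le\;nC_\eta+\log\frac1{1-\varepsilon}. \tag{6.1}$$

*Each protocol used for the lower bound has finite input energy.*

**Proof.** The upper bound is Proposition 1. For the lower bound, put

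$$a_i=a_0i^2,\qquad b_i=\lfloor\eta a_i\rfloor,\qquad\nu_i=1-\eta+2/a_i.$$

For $(a,b)=(a_i,b_i)$, both arguments of $\vartheta$ in (4.3) are at least a positive multiple of $a_i$, and $\vartheta(x)-1$ decays exponentially. We can therefore choose an integer $a_0=a_0(\eta)$ so large that every vector in $\mathcal F_{a_i,b_i}$ has $\nu\le\nu_i<1$, and

$$\prod_{i\ge1}\frac{\nu_i}{1-\eta}\le2.$$

Any sequence with $i$th member in $\mathcal F_{a_i,b_i}$ is admissible, with $\nu_-=1-\eta$, $\nu_+=\nu_1$, and $d=4a_0$. Let $m$ be given by Proposition 9.

By Lemma 3, Proposition 8 applies to every member of $\mathcal F_{a_1,b_1}$. Finitely many of its neighborhoods cover this compact family. By the pigeonhole principle, there is $n_*=n_*(\eta)$ such that any $n_*$ members of the family yield $\Phi_m$ exactly.

Let $n>n_*$ and $\delta>0$. Apply Proposition 4, with error $\delta/n$, to each of the $n$ channel uses. Use the parameters $(a_1,b_1)$ for the first $n_*$ uses, and $(a_i,b_i)$ for the $i$th of the remaining uses.

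Consider the ideal mixture that Proposition 4 approximates. For every value of the public outcomes, the first $n_*$ states yield $\Phi_m$ exactly. Now apply Propositions 9 and 7 with the largest allowed power of two. They yield $\Phi_{K_0}$ exactly, where $K_0$ does not depend on the outcomes and

$$\log K_0\ge\log\frac m{1600\,\nu_1\cdots\nu_{n-n_*}}\ge(n-n_*)C_\eta-12. \tag{6.2}$$

If no power of two $K\ge2$ is allowed, or if $n\le n_*$, then $K_0=1$ satisfies the final bound in (6.2). On the actual state, the same protocol has fidelity at least $1-\delta$. Neither $n_*$ nor $K_0$ depends on $\delta$.

Finally, choose $\delta\le\min\{\varepsilon,1/2\}$ and

$$K=\max\Big\{K_0,\Big\lfloor\frac{K_0}{2(1-\varepsilon)}\Big\rfloor\Big\}.$$

Embedded in dimension $K$, the output has fidelity at least $(1-\delta)K_0/K\ge1-\varepsilon$ with $\Phi_K$. Since $K\ge K_0/(4(1-\varepsilon))$, the theorem holds with $\kappa(\eta)=n_*C_\eta+14$. ∎

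**Corollary 11.** *For these channels without an energy constraint,*

$$\hat\varepsilon^{\leftrightarrow}(n,P)=0\qquad\text{whenever}\qquad P\le C_\eta-\kappa(\eta)/n.$$

*For every $0<\varepsilon\le1/2$, the least number of uses needed for $k$ secret bits or ebits lies between $(k-1)/C_\eta$ and $\lceil(k+\kappa(\eta))/C_\eta\rceil$.*

The quantity $\hat\varepsilon^{\leftrightarrow}$ is an infimum. We do not claim that a single finite-energy protocol attains it.

## 7 Conclusion

The absence of a small-error penalty in the converse bound of [WTB17] reflects a real property of the quantum-limited channels. At unconstrained energy, the number of uses needed for a key is determined, up to a constant, by the length of the key alone. By Proposition 2, no noisy member of the three standard families of phase-insensitive channels shares this property.

Several questions remain. We have not determined the best $\kappa(\eta)$, or whether it can be chosen independently of $\eta$. We have also not optimized the energy needed for a given error at fixed blocklength. Finally, it would be interesting to know whether Proposition 8 holds for a single known state under the assumption $\nu<1$ alone.

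## Appendix A. Distilling the first ebit

We first treat supports for which both quantities in (2.1) are less than one.

**Lemma 12.** *For $q<1$ and $d<\infty$ there is $n_2$ with the following property. The tensor product of any $n_2$ supports, each with $\mu,\nu\le q$ and $\dim B,\dim S\le d$, yields $\Phi_2$ exactly.*

**Proof.** Take $K=4$ in (5.1), for a support with $\nu\le1$. Jensen's inequality and the substitution $X_{1,2}\to(X_1\pm X_2)/\sqrt2$ give

$$\mathbb E\|X_1^\dagger X_1-I\|\le\mathbb E\|X_1^\dagger X_1-X_2^\dagger X_2\|\le2\,\mathbb E\|X_1^\dagger X_2\|.$$

Summing over blocks, we get $\mathbb E\|W-I\|\le20\,\mathbb E\|X_1^\dagger X_2\|$.

The noncommutative Khintchine inequality [Tro15] concerns matrices $Z_y$ of size at most $D\times D$. It bounds $\mathbb E\|\sum_yg_yZ_y\|$ by $O(\sqrt{\log2D})$ times the larger of the norms of the block row and the block column formed by the $Z_y$.

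Apply it twice, as in [HP93], to $X_1^\dagger X_2=\sum\bar g_{1y}g_{2y'}T_y^\dagger T_{y'}$. Four arrangements of the blocks $T_y^\dagger T_{y'}$ appear. The two square arrangements have norms $\nu$ and $\mu$, by (2.1). The row and the column have norm at most $\sqrt\nu$, because

$$\sum_{y,y'}T_{y'}^\dagger T_yT_y^\dagger T_{y'}\le\nu I.$$

Therefore

$$\mathbb E\|W-I\|=O\big(\log(2\dim B\dim S)\big)\max\{\mu,\sqrt\nu\}.$$

For a product of $n_2$ supports as in the statement, this is $O(n_2q^{n_2/2}\log2d)$. Proposition 7 applies once $n_2$ is large. ∎

**Proof of Proposition 8.** We first work with copies of $\psi$ itself. Put $c=\dim E$. Note that $\nu<1$ forces $\dim B\ge2$.

View the support as the space of maps $B^*\to A$ of the form $f\mapsto f\cdot h$. A Kraus operator of Bob restricts $f$ to a subspace. A Kraus operator of Alice with kernel $J$ replaces $A$ by $A/J$. In these terms, $\mu=1$ if and only if there is a nonzero bilinear map $\Xi:B^*\times B^*\to A$ that belongs to the support as a function of either argument, for every value of the other. Call such a map an *extension*. Its existence does not depend on the inner products.

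*Step 1: polynomial multiplication.* On each copy, Bob measures with Kraus operators proportional to the projections onto pairs of basis vectors. This leaves him with a qubit and creates no zero divisors.

The products $f\cdot h$ now form a projective variety of dimension at most $c$. Almost every linear map $A\to\mathbb C^{c+1}$ therefore annihilates no nonzero product. By Lemma 6, Alice has a measurement consisting of such maps, and she performs it.

In every branch, $h\mapsto f\cdot h$ is a pencil of $(c+1)\times c$ matrices that are injective for all $f\ne0$. Kronecker's normal form [Gan59, Chapter XII] of such a pencil consists of a single block. Explicitly, given any basis of $B^*$, there are bases of $E^*$ and $A$ in which the product is polynomial multiplication:

$$\mathbb C[z]_{\le1}\times\mathbb C[z]_{\le c-1}\longrightarrow\mathbb C[z]_{\le c}. \tag{A.1}$$

*Step 2: quotients without extensions.* Group $r=2c$ copies together. For the group, $B^*$ consists of polynomials in $z_1,\dots,z_r$ of degree at most one in each variable. Likewise, $A$ consists of those of degree at most $c$ in each variable. Let $e_l$ be the elementary symmetric polynomials, and put

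$$u_l=e_l(z)-e_l(1,2,\dots,r),\qquad U=\operatorname{span}\{u_1,\dots,u_r\}\subset B^*.$$

Let $Q$ be Bob's projection corresponding to $U$. He measures with Kraus operators proportional to $QV$, where $V$ runs over the $r$-qubit Pauli operators. Since $V$ acts on each qubit separately, we absorb it into the individual copies before choosing the forms (A.1). In every branch, $f$ is thus restricted to $U$.

Let $\omega$ be an orthogonal decomposition $U=U_1\oplus\cdots\oplus U_c$ into planes. It defines a projective measurement for Bob. Let $\mathcal I_\omega\subset\mathbb C[[u_1,\dots,u_r]]$ be the ideal generated by all products of two elements of the same plane.

At each of the $r!$ points obtained by permuting $(1,\dots,r)$, the $u_l$ vanish and form local coordinates, since their Jacobian is a Vandermonde determinant. Let $J_\omega\subset A$ consist of the polynomials whose Taylor series in $u$ belongs to $\mathcal I_\omega$ at all of these points. We claim that:

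1. for each $x$, the support obtained by restricting to $U_x$ and passing to $A/J_\omega$ has no extension;
2. $\bigcap_\omega J_\omega=\{0\}$.

For the first claim, $A/J_\omega$ embeds in a direct sum of copies of $\mathbb C[[u]]/\mathcal I_\omega$, so it suffices to work in one copy. This algebra has the form $(\mathbb C\oplus U_x)\otimes\mathcal R$, in which products of two elements of $U_x$ vanish. For $v\in U_x$ we have $vh=v\otimes\bar h$, where $\bar h\in\mathcal R$ is the component of $h$ along $\mathbb C$.

Let $v_1,v_2$ be a basis of $U_x$. An extension satisfies

$$\Xi(v_i,v_j)=v_i\otimes\bar h_j=v_j\otimes\bar h_i'$$

for some $h_j$ and $h_i'$. Taking $i\ne j$ shows that $\bar h_1=\bar h_2=0$. Hence $\Xi=0$.

For the second claim, consider the part of $\bigcap_\omega\mathcal I_\omega$ of degree $j\le c$. It is a subspace of $\operatorname{Sym}^jU$ invariant under the unitary group of $U$. It is proper, because a product of $j$ nonzero vectors from distinct planes is not in $\mathcal I_\omega$. By irreducibility it is zero.

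Any $F\in\bigcap_\omega J_\omega$ therefore vanishes to order at least $c+1$ at all $r!$ points. Let $\widetilde F$ be the product of the $r!$ polynomials obtained by permuting the variables of $F$. It is symmetric and has degree at most $c\,r!$ in each variable. It is consequently a polynomial in $u$ of total degree at most $c\,r!$. But it vanishes to order at least $(c+1)r!$ at $u=0$. So $\widetilde F=0$, and hence $F=0$.

*Step 3: a measurement that never fails.* As $A$ is finite dimensional, finitely many $J_\omega$ already have zero intersection. Let $P_\omega$ project onto $J_\omega$, and let $\mathbb E$ average over this finite family. Then $\|\mathbb EP_\omega\|<1$.

We now use tensor powers to construct an exclusion measurement, an idea due to Pusey, Barrett, and Rudolph [PBR12]. Take $t$ groups and put $P_{\vec\omega}=P_{\omega_1}\otimes\cdots\otimes P_{\omega_t}$, with independent $\omega_i$. Steps 1 and 2 have finitely many outcomes, so one value of $t$ ensures $\|\mathbb EP_{\vec\omega}\|<1/6$ in every branch. Consider the map

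$$\mathcal M(Y)=\mathbb E\big[(I-P_{\vec\omega})Y(I-P_{\vec\omega})\big].$$

For Hermitian $Y$ we have $\|\mathcal M(Y)-Y\|\le3\|\mathbb EP_{\vec\omega}\|\,\|Y\|$, and the coefficient is less than $1/2$. The Neumann series gives a Hermitian solution of $\mathcal M(Y)=I$ with $\|Y-I\|<1$. In particular $Y>0$.

Suitable multiples of $Y^{1/2}(I-P_{\vec\omega})$ therefore form a measurement for Alice. The kernel for the outcome $\vec\omega$ is exactly $J=J_{\omega_1}\otimes\cdots\otimes J_{\omega_t}$. She announces $\vec\omega$, and Bob performs the measurement $\omega_i$ on group $i$.

The quotient by $J$ embeds in

$$\bigoplus_{i=1}^tA\otimes\cdots\otimes(A/J_{\omega_i})\otimes\cdots\otimes A.$$

In the $i$th summand, the support is a tensor product whose $i$th factor has $\mu<1$, by the first claim. An extension thus vanishes in every summand. We conclude that $\mu<1$ in every branch.

*Step 4: conclusion.* Append enough fresh copies of $\psi$ to make $\nu<1$ in every branch. This cannot increase $\mu$. There are finitely many branches, so Lemma 12 applies to a fixed number of repetitions and gives an exact ebit.

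It remains to allow independent small perturbations of the copies. Keep the measurements of Steps 1 and 2 and the finite families of decompositions $\omega$. The pencils without zero divisors form an open set, which by (A.1) is a single orbit of $GL(A)\times GL(E)$. The orbit map is open. A perturbed pencil therefore differs from the original one by invertible maps on $A$ and $E$ that are close to the identity.

Transport the spaces $J_\omega$ by these maps. Both claims remain true. The projections $P_\omega$, the operator $Y$, and the final supports change only slightly, and none of the dimensions changes. The support of a fresh copy also varies continuously, because $\psi_E$ is invertible. All the strict inequalities above consequently hold uniformly on a neighborhood of $\psi$, and Lemma 12 applies as before. ∎

## Appendix B. An operator-norm bound at the full rate

We compare the moments of $W-I$ for a long sequence with those for a shorter one. The moment expansion and its factorization bound follow the method of Haagerup and Thorbjørnsen [HT99].

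Let $\operatorname{tr}$ be the normalized trace and $\zeta$ the cycle $i\mapsto i+1$ on $\{1,\dots,p\}$. For a permutation $\pi$, let $s(\pi)$ be one less than the number of cycles of $\zeta^{-1}\pi$. Put

$$t_\pi(S)=\sum_{y_1,\dots,y_p}\operatorname{tr}\big[T_{y_1}^\dagger T_{y_{\pi(1)}}\cdots T_{y_p}^\dagger T_{y_{\pi(p)}}\big].$$

Wick's formula gives

$$\mathbb E\operatorname{tr}(W-I)^p=\sum_{\pi\text{ without fixed points}}K^{s(\pi)}\,t_\pi(S). \tag{B.1}$$

Indeed, subtracting $I$ removes the pairings within a single factor, and the indices of $\mathbb C^K$ must satisfy $k_{i+1}=k_{\pi(i)}$. The numbers $t_\pi$ are multiplicative under tensor products. They also satisfy $t_\pi(\bar S)=\overline{t_\pi(S)}$ and $t_\pi(\Phi_m)>0$.

**Lemma 13.** *If $\nu(S)\le1$, then $|t_\pi(S)|\le\nu(S)^{s(\pi)}$.*

**Proof.** Each index $y_j$ occurs twice in the word. Introduce an auxiliary register for it, attach $\langle y_j|$ to its left occurrence, and attach $|y_j\rangle$ to its right occurrence. The sum of words becomes a product of $2p$ block rows and columns.

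If the left occurrence is a $T^\dagger$, the two corresponding factors have norm one. If it is a $T$, each has norm $\sqrt\nu$. The second case occurs once for each $i$ with $\pi(i)>i$.

The least element $i$ of a cycle of $\zeta^{-1}\pi$ satisfies $\pi(i)>i$ unless $\pi(i)=1$. That exception affects at most one cycle. Hence the second case occurs at least $s(\pi)$ times. ∎

**Proof of Proposition 9.** For $0<\lambda\le1$, let $e_n(\lambda)$ be the supremum of $\mathbb E\|W-I\|$ over admissible sequences of length $n$ and integers $K\le\lambda m/\prod_i\nu_i$. It also depends on $m$.

Fix such a sequence and $K$, an even integer $p$, and an even integer $n'\le n$. By Lemma 13, the numbers $\tau_i=|t_\pi(S_i)|/\nu_i^{s(\pi)}$ lie in $[0,1]$. Hence

$$\prod_{i\le n}\tau_i\le\frac12\prod_{\substack{i\le n'\\ i\text{ odd}}}\tau_i^2+\frac12\prod_{\substack{i\le n'\\ i\text{ even}}}\tau_i^2. \tag{B.2}$$

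The two products correspond to the sequences $(S_1,\bar S_1,S_3,\bar S_3,\dots)$ and $(S_2,\bar S_2,S_4,\bar S_4,\dots)$. These are admissible, have length $n'$, and make every term of (B.1) nonnegative.

For each of them, let $\nu'\le\nu_+^{n'}$ be the product of its numbers $\nu_i$. Let $W'$ be its matrix (5.1), including the factor $\Phi_m$, with $K'=\lceil\lambda m/\nu'\rceil$. This value of $K'$ is allowed in $e_{n'}(\lambda')$, where

$$\lambda'=\lambda+\nu_+^{n'}/m.$$

Comparing (B.1) term by term using (B.2), we find that one of the two choices satisfies $\mathbb E\operatorname{tr}(W-I)^p\le\mathbb E\operatorname{tr}(W'-I)^p$. The matrix $W$ has dimension at most $\Delta=m\,\nu_-^{-n}d^{n^2}$. Therefore

$$\mathbb E\|W-I\|\le\Delta^{1/p}\big(\mathbb E\|W'-I\|^p\big)^{1/p}. \tag{B.3}$$

Next put $Y=(1+\|W'-I\|)^{1/2}$. This is the maximum of the 1-Lipschitz function $x\mapsto(1+|x^2-1|)^{1/2}$ over the singular values of $X'$, where $W'=X'^\dagger X'$. Also $\|X'\|\le\sqrt{\nu'/m}\,\|M\|$. Thus $Y$ is a $\sqrt{\nu'/m}$-Lipschitz function of the Gaussian entries. Gaussian concentration gives

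$$\big(\mathbb E|Y-\mathbb EY|^{2p}\big)^{1/2p}\le\sigma\equiv L\sqrt{p\,\nu_+^{n'}/m},$$

with $L$ an absolute constant. Since $Y\ge1$, Minkowski's inequality yields

$$1+\big(\mathbb E\|W'-I\|^p\big)^{1/p}\le(\mathbb EY+\sigma)^2\le(1+\sigma)^2\big(1+e_{n'}(\lambda')\big).$$

Combining this with (B.3) gives the recursion

$$1+e_n(\lambda)\le\Delta^{1/p}(1+\sigma)^2\big(1+e_{n'}(\lambda')\big). \tag{B.4}$$

Fix a large $n_0$. While $n>n_0$, apply (B.4) with $n'=2\lfloor n/4\rfloor$ and $p=2mn^3$. The prefactor is $\exp(O(1/n))$, with a constant independent of $m$. The length at least halves at each step. As $n_0\to\infty$, the product of all prefactors therefore tends to one and the total increase in $\lambda$ tends to zero. Both limits are uniform in $m$ and in the initial length.

Once $n\le n_0$, apply (B.4) with $n'=0$ and $p=2\lceil\sqrt m\,\rceil$. For fixed $n_0$, the prefactor tends to one as $m\to\infty$, and $\lambda$ increases by $1/m$.

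For the empty sequence, $W$ is a normalized complex Wishart matrix with $K\le\lambda m$. At $K=\lfloor\lambda m\rfloor$ its extreme eigenvalues converge to $(1\pm\sqrt\lambda)^2$ [HT03], and Gaussian concentration upgrades this to convergence in mean. Smaller values of $K$ give principal submatrices. Thus $e_0(\lambda)\to2\sqrt\lambda+\lambda$ as $m\to\infty$.

At $\lambda=1/400$ this limit is $0.1025<1/9$. Choosing first $n_0$ and then the power of two $m$ sufficiently large gives $e_n(1/400)\le1/9$ for every $n$. ∎
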